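# Unstable dynamic user equilibria in single-origin networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin (2005) proposed a dynamical system of route choice, proved that static user equilibria are stable under symmetric costs, and tested a dynamic user equilibrium by running a discretized system from constant route splits. We show that neither the theorem nor the test extends to all single-origin point-queue networks. We construct a corridor with one origin, three bottlenecks, heavy through traffic, and a unique user equilibrium. From every non-equilibrium constant split between 5% and 95%, travel times oscillate forever and eventually stay a fixed distance from equilibrium, although the index of convergence tends to zero. Yet, for every number of departure intervals, Euler's method with step at most 0.05 converges to the user equilibrium from every positive initial assignment. We then prove a local instability, in the maximum norm of the flow-rates, for a Braess network with one origin-destination pair and constant demand. This last result also holds for Smith's dynamics and the projection dynamics.

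## 1 Introduction

In the dynamic traffic assignment problem, vehicles with given departure times choose routes between their origin-destination (O-D) pairs. An assignment is a dynamic *user equilibrium* (UE) if only shortest routes are used at each departure time (Wardrop, 1952). Whether drivers can reach such a state depends on how they adjust their choices. Jin (2005) modeled the adjustment through O-D First-In-First-Out (FIFO) violation, which leads to the replicator equation of Taylor and Jonker (1978). Its equilibria are the UE and the *partial user equilibria* (PUE), in which a shorter route is left unused. For static, symmetric networks he proved that the UE are the stable ones. For a dynamic network with two routes he inferred stability from numerical solutions, started from constant splits of 5%, 50%, and 95% and from one random split. He also expected that a dynamic UE could be unstable when traffic streams interact in complicated ways.

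Later work on route choice has given positive results; see the review in Satsukawa et al. (2024). Mounce (2006) proved convergence of the dynamics of Smith (1984) when each route has one bottleneck. The monotonicity used in that proof can fail with a single O-D pair (Mounce and Smith, 2007), and networks with several origins can have multiple equilibria (Iryo, 2011). Nevertheless, Satsukawa et al. (2019) proved convergence of better responses of atomic users in unidirectional networks, which include single-origin networks. For one O-D pair with constant demand, equilibrium travel times are unique and depend continuously on the data (Olver et al., 2021). The closest instability theorems that we know concern the choice of departure time (Guo et al., 2018; Iryo, 2019; Bar-Gera et al., 2026), where schedule delay costs are present.

In this paper, departure times are fixed and travel time is the only cost. We first construct a single-origin corridor in which the UE is unique and Jin's system has no stable equilibrium. Arbitrarily small constant perturbations of the UE grow into lasting travel time differences, which amount to a fixed fraction of the queueing delay. In the same corridor Jin's numerical method, with exact travel times and a step no larger than his, converges from every positive start, however many departure intervals are used. We then show that one O-D pair suffices for a weaker, local instability, under a class of adjustment rules that includes the one studied by Mounce.

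Section 2 treats the corridor, and Section 3 its discretization. Section 4 treats the network with one O-D pair. Section 5 discusses the scope of the results.

## 2 A corridor without a stable equilibrium

Each link has a free-flow time and a FIFO point queue, which discharges at the link's capacity whenever it is non-empty. Networks are initially empty. Let $g_k(t,\tau)$ and $c_k(t,\tau)$ be the flow-rate and travel time of route $k$ at departure time $t$, where $\tau$ is the decision (day-to-day) variable. Jin's system is

$$-\frac{\partial g_k}{\partial\tau}=J_k=g_k\sum_j(c_k-c_j)g_j, \tag{1}$$

where $j$ runs over the routes of the same O-D pair. A state is an *equilibrium* if $J=0$ for almost all $t$. The *index of convergence* is the $L^2$ norm $\|J\|_2$.

### 2.1 The network and its travel times

Let $z\ge7$ be a parameter. The mainline runs from the origin $r$ through nodes $n_1,n_2,n_3$, and four ramps lead to destinations $s_1$ and $s_2$, as in Table 1. No queue can form on a ramp.

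| link | capacity | free-flow time |
|---|---|---|
| $r\to n_1$ | $\nu_1=z+3$ | $0$ |
| $n_1\to n_2$ | $\nu_2=z+2$ | $0$ |
| $n_2\to n_3$ | $\nu_3=z+1$ | $0$ |
| $r\to s_1$ | $z+5$ | $1+3/\nu_2$ |
| $n_1\to s_2$ | $z+5$ | $1+4/\nu_3-2/\nu_1$ |
| $n_2\to s_1$ | $z+5$ | $1$ |
| $n_3\to s_2$ | $z+5$ | $1$ |

*Table 1: The corridor*

Through traffic from $r$ to $n_3$ has only one route. It departs at rate $z+5$ during $[-1,0)$ and at rate $z$ during $[0,1]$. Each pair $r-s_i$ has demand rate 2 during $[0,1]$ and two routes. Write $1+a_i(t)$ for the flow-rate using its first ramp and $1-a_i(t)$ for that using its second, so $|a_i|\le1$. Let $x_i(t)=\int_0^ta_i$, and let $d_i(t)$ be the travel time of the first route minus that of the second.

**Lemma 1.** *For every assignment,*

$$d=\frac1{\nu_2}Mx,\qquad M=\begin{pmatrix}1&1\\-\nu_2/\nu_1&\nu_2/\nu_3\end{pmatrix}. \tag{2}$$

*Proof.* Vehicles keep their order of departure on the mainline. If its three links discharge at capacity from time $-1$ on, a vehicle departing at $t\in[0,1]$ leaves them at times

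$$e_1=t+\frac{2-x_1}{\nu_1},\qquad e_2=t+\frac{3-x_1-x_2}{\nu_2},\qquad e_3=t+\frac{4-x_2}{\nu_3}.$$

Since $|x_i|\le1$, we have $t<e_1<e_2<e_3$. The same inequalities hold for $-1<t<0$, where $e_j=-1+(z+5)(t+1)/\nu_j$. Thus no queue runs empty before its last vehicle leaves, and these are the true exit times. Adding the ramp times gives (2). ∎

System (1) now reads

$$\partial_\tau a_i=-(1-a_i^2)d_i,\qquad i=1,2. \tag{3}$$

The total time that vehicles lose by not using shortest routes is

$$G=\int_0^1\sum_i\big(|d_i|+a_id_i\big)\,dt.$$

**Lemma 2.** *We have $G\ge\nu_3|d(t)|^2/2$ for every $t\in[0,1]$. The only UE is $a=0$.*

*Proof.* By (2), $\nu_2d_1d_1'=d_1(a_1+a_2)\le a_1d_1+|d_1|$. Similarly, $\nu_3d_2d_2'\le a_2d_2+|d_2|$. Integration gives the bound. A UE has $G=0$, hence $d=0$ and $x=0$. Conversely, $a=0$ gives $d=0$. ∎

### 2.2 Stability properties of UE and PUE

Fix $\rho\in(0,1)$ and a constant initial state $a(t,0)=a^0\in[-\rho,\rho]^2$ with $a^0\ne0$. Splits between 5% and 95% correspond to $\rho=0.9$. In this subsection, $b$ and $C$ are positive constants that depend only on $\rho$ and may change from line to line. We write $\phi=\tanh$ and apply it to vectors componentwise. Note that

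$$\|M\|\le3,\qquad \|M-M_0\|\le\gamma:=2/z,\qquad M_0=\begin{pmatrix}1&1\\-1&1\end{pmatrix}.$$

First, we reduce (3) to an equation in one variable.

**Lemma 3.** *With $\sigma=t\tau/\nu_2$, the solution has the form*

$$a=\phi(W(\sigma)),\qquad d=-\frac t{\nu_2}W'(\sigma), \tag{4}$$

*where $P:=\sigma W'$ satisfies $P'=-M\phi(W)$ and $P(0)=0$.*

*Proof.* For $w=\operatorname{artanh}a$, equation (3) becomes $\partial_\tau w=-\nu_2^{-1}M\int_0^t\phi(w)$. This is a globally Lipschitz equation in $C([0,1];\mathbb R^2)$. For $0<\alpha\le1$, the function $w(\alpha t,\tau/\alpha)$ solves it with the same initial state. By uniqueness, $w(t,\tau)=w(1,t\tau)$. Put $W(\sigma)=w(1,\nu_2\sigma)$. Then $\sigma W'(\sigma)=-M\int_0^\sigma\phi(W)$, and (4) follows from (2). ∎

In particular, $|W'|\le5$. Following the classical method of Chetaev (1961), we look for a quantity that must grow. We use the angular momentum

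$$L=W\wedge P,\qquad\text{where }(u,v)\wedge(p,q)=uq-vp.$$

Let $R(\sigma)$ be the least $R\ge0$ with $|W|\le R$ and $|P|^2\le\sigma R\phi(R)$. When $R>0$, put

$$V=\sqrt{\sigma R\phi(R)},\qquad A=RV,\qquad \lambda=R/V,\qquad m=L/A\le1.$$

For $\sigma\ge1$ we have $R\le C\sigma$. Since $1\le R/\phi(R)\le1+R$, there is a constant $\Lambda=\Lambda(\rho)$ with

$$\sigma^{-1/2}\le\lambda\le\Lambda\qquad(\sigma\ge1). \tag{5}$$

For an odd, increasing function $\psi$ that is concave on $[0,\infty)$, define at $X=(u,v)$

$$\Gamma_\psi(X)=-X\wedge M_0\psi(X)=u\big(\psi(u)-\psi(v)\big)+v\big(\psi(u)+\psi(v)\big).$$

Quarter turns of the plane commute with $\psi$ and $M_0$. They therefore preserve $\Gamma_\psi$, and they replace $M$ by a matrix at the same distance from $M_0$. For $u>0$ and $v\ge0$,

$$\Gamma_\psi(u,v)\ge v\,\psi(\max\{u,v\}). \tag{6}$$

This is immediate if $v\le u$. If $v\ge u$, it follows from $v\psi(u)\ge u\psi(v)$. In particular, $\Gamma_\psi\ge0$ everywhere.

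**Lemma 4.** *There is $m_0=m_0(\rho)>0$ such that, for $z$ large in terms of $\rho$, we have $L>0$ on $(0,1]$ and $m(1)\ge m_0$.*

*Proof.* We have $|W'(\sigma)|\le3\max_{[0,\sigma]}|W|$. Hence $|W|,|P|\le C|W(0)|$ on $[0,1]$, and $|W|\ge|W(0)|/2$ on $[0,b]$. It follows that $R(1)\le C|W(0)|$ and $A(1)\le C|W(0)|^2$.

The function $\Gamma_\phi$ is positive away from the origin and equals $|X|^2+O(|X|^4)$ near it. Thus, on $[0,1]$ and for small $\gamma$,

$$L'=-W\wedge M\phi(W)\ge\Gamma_\phi(W)-\gamma|W|^2\ge b|W|^2.$$

So $L(1)\ge b|W(0)|^2$. ∎

When $W$ is large, $L'$ can be negative just after $W$ passes a coordinate axis. The next lemma shows that these losses are always recovered. We call $\sigma$ a *crossing* if $W(\sigma)$ lies on an axis.

**Lemma 5.** *There are $\Theta>1$, $\eta\in(0,m_0]$, and $b_1>0$, depending only on $\rho$, with the following property for $z$ large in terms of $\rho$. Let $\sigma_0\ge1$, with $L>0$ on $(0,\sigma_0]$. Suppose that $\sigma_0=1$, or that $\sigma_0$ is a crossing with $m(\sigma_0)\ge\eta$. Then there is a crossing $\sigma_1=\sigma_0e^{\lambda(\sigma_0)\theta_1}$, with $1\le\theta_1\le\Theta$, such that*

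1. *$L\ge L(\sigma_0)/2$ on $[\sigma_0,\sigma_1]$;*
2. *$m(\sigma_1)\ge\eta$;*
3. *$L(\sigma_1)\ge(1+b_1)L(\sigma_0)$ if $\sigma_0$ is a crossing.*

*Proof.* We choose $\Theta$ first, then $\eta$, and then take $\gamma$ small. The constants $b$ and $C$ do not depend on $\eta$.

Evaluate $R,V,\lambda,m$ at $\sigma_0$, and set

$$X(\theta)=(u,v)=W(\sigma_0e^{\lambda\theta})/R,\qquad \psi(\xi)=\phi(R\xi)/\phi(R).$$

Then $\dot X=P/V$ and

$$\ddot X=-e^{\lambda\theta}M\psi(X),\qquad \max\{|X(0)|,|\dot X(0)|\}=1.$$

By monotonicity and concavity, $\min\{\xi,1\}\le\psi(\xi)\le\max\{\xi,1\}$ for $\xi\ge0$. With (5) and Gronwall's inequality, this bounds $|X|,|\dot X|,|\ddot X|$ on $[-1,T]$ by a constant $K_T\ge1$ that depends only on $T$ and $\rho$.

*Existence of the crossing.* Suppose that $[1,\Theta]$ contains no crossing. After quarter turns, $u,v>0$ there, and

$$\ddot u\le-(1-\gamma)\big(\psi(u)+\psi(v)\big)\le-\psi(u)/2.$$

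Concavity gives $u\le K_1\Theta$, so $\ddot u\le-u/(2K_1\Theta)$. By Sturm's comparison theorem, this is impossible if $\Theta-1>\pi\sqrt{2K_1\Theta}$. Fix such a $\Theta$, let $\theta_1\in[1,\Theta]$ be a crossing, and write $K=K_\Theta$.

*Statement 1.* Let $\omega=X\wedge\dot X=L/A(\sigma_0)$, so $\omega(0)=m\ge\eta$. Since $|\dot\omega-\Gamma_\psi(X)|\le C\gamma$, there is $\epsilon\le C\gamma$ with

$$\omega(\theta'')\ge\omega(\theta')+\int_{\theta'}^{\theta''}\Gamma_\psi(X)\,d\theta-\epsilon\qquad(-1\le\theta'\le\theta''\le\Theta). \tag{7}$$

We require $\epsilon\le\eta/2$. Then $\omega\ge m/2$ on $[0,\Theta]$, which is statement 1. Moreover, $X$ turns strictly counterclockwise on all of $[-1,\Theta]$.

*Statement 2.* The bounds on $X$ and $\dot X$ give $R(\sigma_1)\le K^2R$, hence $A(\sigma_1)\le CA(\sigma_0)$ and

$$m(\sigma_1)\ge b\,\omega(\theta_1). \tag{8}$$

If $\sigma_0=1$, it suffices to take $\eta\le bm_0/2$. Now let $\sigma_0$ be a crossing, and put $\Omega=2\omega(\theta_1)$. Since $\omega(-1)>0$ and $\epsilon\le\omega(\theta_1)$, inequality (7) gives $\Omega\ge\int_{-1}^1\Gamma_\psi(X)\,d\theta$. We claim that

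$$\Omega\ge b\,m^{3/4}. \tag{9}$$

Consider any crossing $\theta_*\in[0,1]$, and turn the plane so that $X(\theta_*)=(h,0)$ with $0<h\le K$. During the preceding time $h/(2K)$ we have $u\ge h/2$ and $v<0$. There the rotated form of (6) gives $\Gamma_\psi\ge u\psi(u)\ge h^2/(4K)$. Therefore

$$h\le(8K^2\Omega)^{1/3}. \tag{10}$$

Put $\theta_2=1/(4K)$. If the right side of (10) exceeds $\theta_2/16$, then $\Omega\ge b$ and (9) holds. Otherwise, every crossing in $[0,1]$ has $h\le\theta_2/16$. In particular $|X(0)|<1$, so $|\dot X(0)|=1$, and

$$|X(\theta)|\ge\theta-K\theta^2/2-\theta_2/16>\theta_2/4\qquad(\theta_2/2\le\theta\le\theta_2).$$

This interval therefore contains no crossing. Let $\theta_*\ge0$ be the last crossing before it, again with $X(\theta_*)=(h,0)$. Then $u,v>0$ on $(\theta_*,\theta_2]$, and

$$\dot v(\theta_*)=\omega(\theta_*)/h\ge m/(2h)\ge\eta/2.$$

There are two cases.

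- Suppose $v\ge u$ somewhere in $(\theta_*,3\theta_2/4]$. Since $X$ turns counterclockwise, $v\ge|X|/\sqrt2$ on $[3\theta_2/4,\theta_2]$. By (6), $\Omega\ge b$.
- Otherwise $v<u$ on $(\theta_*,3\theta_2/4]$, where consequently $\ddot v\ge-C\gamma$. For $C\gamma\le\eta/4$ this gives $\dot v\ge\dot v(\theta_*)/2$. Hence $v\ge\dot v(\theta_*)\theta_2/16$ on $[5\theta_2/8,3\theta_2/4]$. By (6) and (10), $\Omega\ge b\,m/h\ge b\,m\,\Omega^{-1/3}$.

This proves (9). With (8), we obtain $m(\sigma_1)\ge b\eta^{3/4}$, which is at least $\eta$ when $\eta$ is small.

*Statement 3.* Let $X(0)=(h,0)$ with $h>0$. The numbers $h$ and $\dot v(0)$ are at most 1 and have product $m\ge\eta$, so both are at least $\eta$. On $[0,\eta/(2K)]$ we then have $u\ge\eta/2$ and $v\ge\eta\theta/2$. By (6), the integral of $\Gamma_\psi$ over this interval is at least $2b_1$, where $b_1=\eta^4/(64K^2)$. If $\epsilon\le b_1$, then (7) gives $\omega(\theta_1)\ge m+b_1\ge(1+b_1)m$. ∎

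We can now describe the solutions for large $\tau$.

**Theorem 2.1.** *For every $\rho\in(0,1)$ there are $z_0$ and $b>0$ such that the following holds for $z\ge z_0$. Every solution of (3) with a constant initial state $a^0\in[-\rho,\rho]^2\setminus\{0\}$ satisfies:*

1. *$\liminf_{\tau\to\infty}|d(t,\tau)|\ge bt/z$ for every $t\in(0,1]$, and $\liminf_{\tau\to\infty}G\ge b/z$;*
2. *$d(t,\tau)$ has no limit as $\tau\to\infty$, for any $t\in(0,1]$;*
3. *$\|J\|_2\to0$ as $\tau\to\infty$.*

*Proof.* Starting from $\sigma_0=1$, Lemmas 4 and 5 give crossings $\sigma_1<\sigma_2<\cdots$ with $m(\sigma_n)\ge\eta$. By (5), $\sigma_{n+1}\ge\sigma_n+1$. Put $l_n=L(\sigma_n)/\sigma_n^2$ and $\lambda_n=\lambda(\sigma_n)$. The definitions and statement 3 of Lemma 5 give, for $n\ge1$,

$$l_n=m(\sigma_n)\lambda_n^3\phi(R(\sigma_n))^2,\qquad l_{n+1}\ge(1+b_1)e^{-2\Theta\lambda_n}l_n.$$

Define $\lambda_*>0$ by $(1+b_1)e^{-2\Theta\lambda_*}=1+b_1/2$. If $\lambda_n\le\lambda_*$, then $l_{n+1}\ge(1+b_1/2)l_n$. Since $l_n\le\Lambda^3$, we must have $\lambda_n>\lambda_*$ infinitely often. For large $n$ of this kind, $1+R(\sigma_n)\ge\lambda_*^2\sigma_n\ge2$, so

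$$l_{n+1}\ge e^{-2\Theta\Lambda}\eta\lambda_*^3\phi(1)^2.$$

The two cases together show that $l_n\ge b$ for all large $n$. Statement 1 of Lemma 5 and the bound $\sigma_{n+1}\le e^{\Theta\Lambda}\sigma_n$ then give $L(\sigma)\ge b\sigma^2$ for all large $\sigma$.

Now $L\le\sigma|W||W'|$, $|W|\le C\sigma$, and $|W'|\le5$. Let $\alpha$ be the polar angle of $W$, so $\alpha'=L/(\sigma|W|^2)$. For large $\sigma$ we obtain

$$|W'|\ge b,\qquad |W|\ge b\sigma,\qquad b/\sigma\le\alpha'\le C/\sigma. \tag{11}$$

The first statement follows from (4) and Lemma 2.

If $d(t,\tau)$ converged, then $W'$ would have a non-zero limit, and $W/\sigma$ would have the same limit. This is impossible because $\alpha\to\infty$. The second statement follows.

Finally, the FIFO violations of the pair $r-s_i$ are $\pm d_i\operatorname{sech}^2W_i$, and $|d_i|\le1$. Thus $\|J\|_2^2$ is at most twice the average of $\sum_i\operatorname{sech}^4W_i$ over $[0,\tau/\nu_2]$. By (11), for large $S$ the part of $[S,2S]$ on which $\alpha$ is within $S^{-1/2}$ of a multiple of $\pi/2$ has length $O(\sqrt S)$. On the rest, $|W_1|,|W_2|\ge b\sqrt S$. So the average tends to zero. ∎

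**Theorem 2.2.** *For sufficiently large $z$, system (3) has no Lyapunov stable equilibrium in $L^p$, for any $1\le p\le\infty$.*

*Proof.* In Theorem 2.1 the initial state can be arbitrarily small, while eventually $\|a\|_{L^1}\ge|x(1)|\ge\nu_2|d(1)|/3\ge b$. Thus the UE is unstable.

For a PUE we adapt Jin's static argument. Here $J=0$ and $G>0$. So for some $i$ and $\epsilon>0$ there is a set of positive measure on which $a_i=\operatorname{sgn}d_i$ and $|d_i|\ge2\epsilon$. Multiply $a_i$ by $1-\delta$ on this set, with $\delta>0$ arbitrarily small. While the solution stays in a small $L^1$ neighborhood of the PUE, (2) shows that $d_i$ keeps its sign on the set and $|d_i|\ge\epsilon$ there. By (3), $a_i$ then moves to the opposite extreme on this set, so the solution leaves the neighborhood. ∎

**Remarks.**

1. The queueing delays at the UE are at most $4/(z+1)$. The bound $b/z$ is therefore a fraction of these delays that does not shrink as $z$ grows or as $a^0\to0$.
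2. The rotation comes from the opposite signs in $M$. A vehicle for $s_2$ that exits early speeds up the second route to $s_1$. A vehicle for $s_1$ that exits early speeds up the first route to $s_2$.

## 3 Computation of dynamic UE in the corridor

Jin's method divides $[0,1]$ into $N$ equal intervals, keeps flow-rates constant on each, and uses the average travel time of the vehicles departing in each interval. We take these averages to be computed exactly. Let $a^n\in\mathbb R^2$ be the state on interval $n=1,\dots,N$. By Lemma 1, one step of Euler's method is

$$a_i^n\leftarrow a_i^n-\Delta\tau\big(1-(a_i^n)^2\big)d_i^n,\qquad d^n=\frac1{N\nu_2}M\Big(\frac{a^n}2+\sum_{j<n}a^j\Big). \tag{12}$$

The range of steps in the next theorem includes Jin's value, $\Delta\tau=0.05$.

**Theorem 3.1.** *Let $z\ge7$, $N\ge1$, and $0<\Delta\tau\le0.05$. From every initial state with positive route flow-rates, the iterates (12) converge to the UE at a geometric rate.*

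*Proof.* We use a weighted relative entropy, the usual Lyapunov function for replicator equations (Hofbauer and Sigmund, 1998). Fix $n$, drop it from the notation, and put

$$U(a)=-\frac{\nu_2}{\nu_1}\log(1-a_1^2)-\log(1-a_2^2)\ge0.$$

One step multiplies $1\pm a_i$ by $1\mp\Delta\tau(1\mp a_i)d_i$, which is positive because $|d_i|\le1$. It therefore multiplies $1-a_i^2$ by $1+\xi_i$, where

$$\xi_i=2\Delta\tau\,a_id_i-\Delta\tau^2(1-a_i^2)d_i^2,\qquad |\xi_i|\le3\Delta\tau|d_i|\le\tfrac12.$$

Hence $-\log(1+\xi_i)\le-\xi_i+\xi_i^2\le-2\Delta\tau\,a_id_i+10\Delta\tau^2d_i^2$.

Let $h=\Delta\tau/(N\nu_2)\le1/180$, $e=\sum_{j<n}a^j$, and $D=\operatorname{diag}(\nu_2/\nu_1,1)$. The off-diagonal entries of $DM$ are opposite, so $a\cdot DMa\ge\frac34|a|^2$. The change of $U$ in one step is thus at most

$$-\tfrac34h|a|^2+6h|a||e|+45h^2|a|^2+180h^2|e|^2\le h\big(-\tfrac14|a|^2+37|e|^2\big).$$

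If $|e|^2$ is summable over the iterations, so is $|a|^2$. Since $e=0$ for $n=1$, induction shows that every $a^n$ tends to zero.

The Jacobian of (12) at zero is block triangular, with diagonal blocks $I-hM/2$. The eigenvalues of $M$ are complex conjugates with real part at least 1 and modulus at most 3. The squared spectral radius of the Jacobian is therefore at most $1-h+9h^2/4<1$, which gives the geometric rate. ∎

## 4 A network with one O-D pair

### 4.1 Formulation

Consider the Braess network with nodes $r,n_1,n_2,s$. The links $r\to n_1$, $n_1\to n_2$, $n_2\to s$ have capacities $2,1,2$ and zero free-flow times. The links $n_1\to s$ and $r\to n_2$ have capacity 3 and free-flow time 80. Routes $0,1,2$ are $rn_1n_2s$, $rn_1s$, and $rn_2s$. The demand rate is 3 during $[-60,3]$.

| departure times | $(g_0,g_1,g_2)$ | $c_0$ | $c_1$ | $c_2$ |
|---|---|---|---|---|
| $[-60,-20)$ | $(3,0,0)$ | $120+2t$ | $110+t/2$ | $80$ |
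| $[-20,0)$ | $(1,0,2)$ | $90+t/2$ | $90-t/2$ | $90+t/2$ |
| $[0,3]$ | $(1,1,1)$ | $90$ | $90$ | $90$ |

*Table 2: The UE of the Braess network*

Under the assignment in Table 2, the first two links of route 0 discharge at capacity from time $-60$, and the third from time 60. This gives the listed travel times, so the assignment is a UE. In the last period the three queueing delays are constant and equal to 10, 70, and 10.

We perturb the flow-rates on $[0,3]$ only. This leaves the travel times for $t<0$ unchanged, because those vehicles reach $n_2$ by time 80 and the later ones do not arrive before then. Write

$$a=(g_0-1,\;g_2-1),\qquad x=(x_0,x_2)=\int_0^ta,$$

and assume $|a|\le1/20$. Then none of the three queues runs empty before its last vehicle leaves. A vehicle departing at $t\ge0$ leaves the first queue at $10+t-x_2/2$ and the second at $80+t+x_0$. A vehicle reaching $n_2$ at time $80+\xi$ leaves the third queue at

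$$90+\tfrac12\Big(\min\{\xi,\,3+x_0(3)\}+\min\{\xi,3\}+x_2(\min\{\xi,3\})\Big).$$

Here $\xi=t+x_0(t)$ on route 0 and $\xi=t$ on route 2. Since $3+x_0(3)\ge t+x_0(t)$, it follows that

$$|c_k(t)-90|\le C|x(t)|\qquad(0\le t\le3). \tag{13}$$

For $0\le t\le2$ the minima equal $\xi$, and

$$c_0=90+x_0(t)+\tfrac12x_2\big(t+x_0(t)\big),\qquad c_1=90-\tfrac12x_2(t),\qquad c_2=90+\tfrac12x_2(t). \tag{14}$$

The shifted argument in $c_0$ accounts for overtaking at $n_2$.

Let $\hat c$ be the vector $c$ minus the mean of its entries. We call an adjustment rule $\partial_\tau g(t)=\Phi(g(t),c(t))$ *regular* if it has three properties:

1. It conserves demand, and it vanishes when only shortest routes are used.
2. It is Lipschitz near $g=(1,1,1)$, $c=(90,90,90)$.
3. Near that point, for some $\beta>0$,

$$|\Phi(g,c)+\beta\hat c|\le C\big(|g-(1,1,1)|+|\hat c|\big)|\hat c|. \tag{15}$$

Jin's rule (1) is regular with $\beta=3$. So is the rule of Smith (1984),

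$$\Phi_k=\sum_j\big(g_j[c_j-c_k]_+-g_k[c_k-c_j]_+\big).$$

The projection dynamics (Nagurney and Zhang, 1996) equals $-\hat c$ at positive flow-rates and is regular with $\beta=1$.

Under a regular rule the flow-rates for $t<0$ stay at the UE. Those on $[0,3]$ satisfy a Lipschitz equation in $C([0,3];\mathbb R^2)$ while $a$ is small.

### 4.2 Stability properties of the UE

In this subsection, constants depend only on $\Phi$.

**Theorem 4.1.** *For every regular rule there are $\epsilon_1,b,C>0$ with the following property. Let $a(t,0)=a^0$ be constant on $[0,3]$, with $\delta=|a^0|>0$ sufficiently small. Then $\max_t|a(t,\tau)|$ reaches $\epsilon_1$, and the first such time $\tau_*$ satisfies*

$$b\log^2(1/\delta)\le\tau_*\le C\log^2(1/\delta).$$

*In particular, the UE is Lyapunov unstable in the maximum norm of the flow-rates. Moreover, at some $t$ and some $\tau\le\tau_*$, two used routes differ in travel time by at least $b/\log^2(1/\delta)$.*

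*Proof.* We pass from linear to nonlinear instability by a bootstrap argument, in the manner of Guo and Strauss (1995). Because the linear growth here is slower than exponential, we use a weight in both $t$ and $\tau$.

Rescale $\tau$ so that $\beta=3$. By (14) and (15), for $t\le2$,

$$\partial_\tau a=-Bx+F,\qquad B=\begin{pmatrix}2&1\\-1&1\end{pmatrix},\qquad |F(t)|\le C|x(t)|\max_{t'\le t+|x(t)|}|a(t')|. \tag{16}$$

Let $E(\sigma)=\sum_{n\ge0}(-B\sigma)^n/(n!)^2$. Summing the exponential series of the operator $a\mapsto-B\int_0^ta$ and applying variation of constants gives

$$a(t,\tau)=E(t\tau)a^0+\int_0^\tau F(t,\tau')\,d\tau'+\int_0^\tau\!\!\int_0^t(\tau-\tau')E'\big((t-t')(\tau-\tau')\big)F(t',\tau')\,dt'\,d\tau'. \tag{17}$$

The eigenvalues of $B$ are $\mu=\sqrt3e^{i\pi/6}$ and $\bar\mu$. Those of $E(\sigma)$ are $\mathcal J_0(2\sqrt{\mu\sigma})$ and its conjugate, where $\mathcal J_n$ is the Bessel function. We use two standard facts (DLMF, 10.7.8 and 10.14.4):

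- $|\mathcal J_0(w)|\sim e^{\operatorname{Im}w}/\sqrt{2\pi|w|}$ as $w\to\infty$ along a ray in the open first quadrant;
- $|\mathcal J_0'(w)|=|\mathcal J_1(w)|\le|w|e^{|\operatorname{Im}w|}/2$.

Put $\kappa=2\operatorname{Im}\sqrt\mu>0$, and let $H(\xi)=e^\xi/\sqrt{1+\xi}$, which is increasing for $\xi\ge0$. The real vector $a^0$ has conjugate coordinates in a conjugate eigenbasis of $B$. Therefore

$$b\delta H(\kappa\sqrt\sigma)\le|E(\sigma)a^0|\le C\delta H(\kappa\sqrt\sigma),\qquad \|E'(\sigma)\|\le Ce^{\kappa\sqrt\sigma}, \tag{18}$$

where the lower bound is asserted for large $\sigma$ and the upper bounds for all $\sigma\ge0$.

Let $b_0$ and $\epsilon$ be small constants, chosen in this order. Define $\alpha$ by $\delta H(2\alpha)=b_0\epsilon$, so $2\alpha\sim\log(1/\delta)$ as $\delta\to0$. Put

$$\omega=\frac{\kappa^2}{4\alpha},\qquad \tau_1=\frac\alpha\omega,\qquad \zeta=\alpha t+\omega\tau-2\alpha,\qquad Z=\epsilon e^{3\zeta/4}.$$

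Then $\kappa\sqrt{t\tau}\le\alpha t+\omega\tau$ for all $t,\tau\ge0$. Equality holds at $(1,\tau_1)$, where $\zeta=0$. Let $\mathcal D$ be the part of $[0,3]\times[0,\tau_1]$ on which $\zeta\le0$. On $\mathcal D$ we have $t\le2$ and, for small $b_0$,

$$|E(t\tau)a^0|\le C\delta H(2\alpha+\zeta)\le Cb_0\epsilon e^\zeta\sqrt{1+|\zeta|}\le Z/4. \tag{19}$$

Suppose that $|a|<\epsilon$ on $[0,3]\times[0,\tau_1]$. We claim that $|a|<Z$ there. This is clear outside $\mathcal D$, and it holds at $\tau=0$ by (19). Assume that $|a|\le Z$ up to some value of $\tau$. At points of $\mathcal D$ up to that value,

$$|x|\le\frac{4Z}{3\alpha},\qquad Z(t+|x|,\tau)\le Ze^Z\le2Z.$$

Thus (16) gives $|F|\le CZ^2/\alpha$. In (17) substitute $p=\alpha(t-t')$ and $q=\omega(\tau-\tau')$. By (18), the factor $E'$ has norm at most $Ce^{p+q}$. Hence, on $\mathcal D$,

$$|a-E(t\tau)a^0|\le CZ^2\left(\frac1{\alpha\omega}\int_0^\infty e^{-3q/2}dq+\frac1{(\alpha\omega)^2}\int_0^\infty\!\!\int_0^\infty qe^{-(p+q)/2}dp\,dq\right)\le CZ^2, \tag{20}$$

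because $\alpha\omega=\kappa^2/4$. For small $\epsilon$, (19) and (20) give $|a|\le Z/2$ on $\mathcal D$. The claim follows by continuity.

At $(1,\tau_1)$, inequalities (18) and (20) now give

$$|a|\ge bb_0\epsilon-C\epsilon^2\ge bb_0\epsilon/2=:\epsilon_1,$$

where $\epsilon_1<\epsilon$. If instead the supposition fails, $|a|$ reaches $\epsilon$ by time $\tau_1$. In both cases $\tau_*\le\tau_1\le C\log^2(1/\delta)$.

Up to $\tau_*$, inequalities (13) and (15) give $|\partial_\tau a|\le C|\hat c|\le C\int_0^t|a|$. Iterating this inequality yields

$$|a|\le\delta\sum_{n\ge0}\frac{(Ct\tau)^n}{(n!)^2}\le\delta e^{2\sqrt{3C\tau}},$$

which proves the lower bound on $\tau_*$. Finally, at some $t$ the vector $a$ changes by at least $\epsilon_1/2$ during $[0,\tau_*]$. Hence $|\hat c|\ge b/\tau_*$ at some moment. ∎

## 5 Discussions

Uniqueness of the UE, a single origin, and point queues together do not guarantee that Jin's dynamical system has a stable equilibrium. The corridor also passes both numerical checks that one would use for stability. The discretized system converges for every $N$, and the index of convergence of the continuous system tends to zero. The index does so because, at most departure times, nearly all vehicles of an O-D pair use the same route, even though that route keeps changing with $\tau$. The excess travel time $G$ detects this behavior.

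These results do not contradict the stability reported for Jin's two-route example, where each route has one bottleneck. They show that his test does not establish stability in general. Theorem 4.1 likewise shows that Lyapunov stability in the maximum norm can fail for the standard adjustment rules with one O-D pair and constant demand.

Three restrictions remain. The threshold $z_0$ in Theorem 2.1 is not computed. That theorem treats constant initial splits, and we do not know whether a generic time-dependent split behaves in the same way. For one O-D pair we have proved that flow-rates leave a fixed neighborhood of the UE, but we have not determined whether travel times can oscillate forever.

## References

Bar-Gera, H., Boyles, S. D., Ravner, L. (2026). Departure time choice with parametric heterogeneity: equilibrium and instability. arXiv:2604.13831.

Chetaev, N. G. (1961). *The Stability of Motion*. Pergamon.

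DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 10.

Guo, R.-Y., Yang, H., Huang, H.-J. (2018). Are we really solving the dynamic traffic equilibrium problem with a departure time choice? *Transportation Science* 52, 603–620.

Guo, Y., Strauss, W. A. (1995). Instability of periodic BGK equilibria. *Communications on Pure and Applied Mathematics* 48, 861–894.

Hofbauer, J., Sigmund, K. (1998). *Evolutionary Games and Population Dynamics*. Cambridge University Press.

Iryo, T. (2011). Multiple equilibria in a dynamic traffic network. *Transportation Research Part B* 45, 867–879.

Iryo, T. (2019). Instability of departure time choice problem: a case with replicator dynamics. *Transportation Research Part B* 126, 353–364.

Jin, W.-L. (2005). A dynamical system model of the traffic assignment problem. arXiv:math/0503283. Published in *Transportation Research Part B* 41 (2007), 32–48.

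Mounce, R. (2006). Convergence in a continuous dynamic queueing model for traffic networks. *Transportation Research Part B* 40, 779–791.

Mounce, R., Smith, M. J. (2007). Uniqueness of equilibrium in steady state and dynamic traffic networks. In *Transportation and Traffic Theory 2007*. Elsevier.

Nagurney, A., Zhang, D. (1996). *Projected Dynamical Systems and Variational Inequalities with Applications*. Kluwer.

Olver, N., Sering, L., Vargas Koch, L. (2021). Continuity, uniqueness and long-term behavior of Nash flows over time. arXiv:2111.06877.

Satsukawa, K., Wada, K., Iryo, T. (2019). Stochastic stability of dynamic user equilibrium in unidirectional networks: weakly acyclic game approach. *Transportation Research Part B* 125, 229–247.

Satsukawa, K., Wada, K., Iryo, T. (2024). Stability analysis of a departure time choice problem with atomic vehicle models. arXiv:2401.07455.

Smith, M. J. (1984). The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov. *Transportation Science* 18, 245–252.

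Taylor, P. D., Jonker, L. B. (1978). Evolutionary stable strategies and game dynamics. *Mathematical Biosciences* 40, 145–156.

Wardrop, J. G. (1952). Some theoretical aspects of road traffic research. *Proceedings of the Institution of Civil Engineers, Part II* 1, 325–378.
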